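# Sharp Window Lengths for Consistent System Identification with a Tuned Moving Horizon Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-space model can be identified by tuning a moving horizon estimator, together with a constant arrival cost, so that it predicts the last output of each data window. For linear Gaussian systems, Simpson et al. showed that the true parameter is one of the minimizers of the expected cost, and left uniqueness and consistency open. We prove both, for a fixed window length $m$ and an unrestricted arrival cost. With $n$ states, $m\ge 2n$ determines the transfer function. Under two spectral conditions, $m\ge4n+1$ determines the whole steady-state Kalman predictor, and $m\ge3n+1$ suffices for a stationary scalar time series. The estimates converge almost surely under second moments only, even along one marginally stable trajectory. With sub-Gaussian inputs and noise, the rate for $N$ independent windows or a stable trajectory is $N^{-1/2}$. Counter-examples show that all three window lengths are optimal for every $n\ge2$, and that no window length makes either spectral condition redundant.

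**Index Terms:** System identification, moving horizon estimation, identifiability, consistency.

## I. Introduction

The Prediction Error Method (PEM) fits a model by making its state estimator predict well. In the classical theory [2], the estimator uses the entire past and gradually forgets its initial condition. Simpson, Asprion, Muntwiler, Köhler and Diehl [1] use Moving Horizon Estimation (MHE) instead, with a fixed window and a constant arrival cost that is tuned along with the model. The windows can then be processed in parallel and may come from different experiments. However, the initial condition is never forgotten.

The main theorem of [1] concerns linear time-invariant systems with Gaussian noise. It states that the true parameter, paired with a suitable arrival cost, minimizes the expected objective. Remark 5 of [1] leaves consistency open. The main obstacle is uniqueness, because a free arrival cost might compensate exactly for wrong dynamics. We will see that this can happen for arbitrarily long windows, and we give conditions that exclude it.

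*Contribution.* We analyze the estimator of [1] without modifying it and obtain the following window lengths.

| Recovered object | Setting | Window |
|---|---|---|
| Input-output transfer function | any model set | $m\ge2n$ |
| Steady-state Kalman predictor | any numbers of inputs and outputs | $m\ge4n+1$ |
| Steady-state Kalman predictor | stationary scalar output, no input | $m\ge3n+1$ |

The last two rows concern compact model sets and use two spectral conditions. Explosive modes of candidate models must be reachable from the input, and the last filter matrix of the true model must be stable. We prove that the second condition holds automatically along a long non-explosive trajectory.

Theorem 1 shows that *every* minimizer of the expected objective recovers these objects. Theorem 2 gives strong consistency and rates, without Gaussianity or any bound on the arrival cost. Theorem 3 shows that the windows cannot be shortened and that neither spectral condition can be removed.

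*Related Work.* Consistency of the PEM with infinite memory is classical [2]. Simpson and Diehl [3] extend it to local minimizers when the dynamics are known and a steady-state gain is estimated. Stamouli, Ziemann and Pappas [4] give optimal finite-sample rates for the quadratic PEM, assuming martingale-difference errors and quadratic identifiability. Here the errors of overlapping windows need not be martingale differences, and identifiability is what must be proved.

Finite windows also support other estimators, including subspace methods [5], regressions over many trajectories [6], [7], and prefiltered least squares for marginally stable systems [8]. These results do not describe the minimizers of the MHE tuning problem. By duality, our uniqueness question is related to finite-horizon inverse optimal control [9], [10]. There the dynamics are known or the state trajectories are observed, and neither is the case here.

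Several ingredients are borrowed. Matching the arrival cost to the moments of the initial states is the idea of [1]. Recursion (5) is the finite-window form of the one in observer/Kalman filter identification [11]. The Riccati identities (7) are classical [12], and Lemma 2(b) adapts the monotonicity argument of [13]. We also use a quantitative form of the uniqueness argument for Wiener–Hopf factorizations and the self-normalized bound of [14]. The negligibility of the last state of a non-explosive trajectory goes back to Lai and Wei [15].

*Outline.* Section II states the setting and Section III derives the structure of the predictor. Section IV proves uniqueness and consistency, Section V gives the counter-examples, and Section VI concludes.

## II. Problem Statement

Consider the models

$$x_{t+1}=A(\theta)x_t+B(\theta)u_t+w_t,\qquad y_t=C(\theta)x_t+v_t,\qquad\theta\in\mathcal P,\tag{1}$$

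with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^q$ and $y_t\in\mathbb R^p$. The case $q=0$ is allowed. The noises are mutually independent i.i.d. sequences with mean zero and covariances $Q(\theta)\succ0$ and $R(\theta)\succ0$. The data come from $\theta^\star\in\mathcal P$, and a star marks quantities of this model.

We observe $N$ windows, which may overlap. In its own time index, window $i$ contains the inputs $u^{(i)}=(u_0,\dots,u_{m-1})$ and the outputs $y^{(i)}=(y_1,\dots,y_m)$. Its initial state $s^{(i)}=x_0$ is not observed.

**Assumption 1.** In each window, the initial state, the input vector and the noise are independent and have finite second moments. The $u^{(i)}$ have a common mean $\bar u$, and the average of their covariances is positive definite.

This is the setting of [1], with input excitation added and Gaussianity removed. Let $\xi^{(i)}$ stack $u^{(i)}-\bar u$ and the noises $w_0,\dots,w_{m-1},v_1,\dots,v_m$ of window $i$. The next assumption is needed only for convergence.

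**Assumption 2.** The $\xi^{(i)}$ are identically distributed, and $\xi^{(i)}$ is independent of $\big((s^{(j)})_{j\le i},(\xi^{(j)})_{j\le i-m}\big)$. Moreover $\log\nu_N=o(N)$, where $\nu_N=2+\frac1N\sum_i\mathbb E\|s^{(i)}\|^2$.

This covers i.i.d. windows for any $A^\star$. It also covers consecutive windows of one trajectory with i.i.d. inputs if the spectral radius satisfies $\rho(A^\star)\le1$, since $\nu_N$ then grows at most polynomially.

We aim to recover two objects that do not depend on the state coordinates. The first is

$$T(\theta)=[T_1,\dots,T_{2n}],\qquad T_k=CA^{k-1}B,$$

which determines the transfer function among systems of order at most $n$. For the second, consider the Riccati map

$$\mathcal R(X)=\min_{L}\big\{(A-LC)X(A-LC)^\top+LRL^\top+Q\big\},\tag{2}$$

where the minimum is in the semidefinite order. If $(A,C)$ is detectable, its iterates from any $X\succeq0$ converge to a unique fixed point $P$, which depends continuously on the model. Put $S=CPC^\top+R$, $K=APC^\top S^{-1}$ and $F=A-KC$. Then $\rho(F)<1$ [12]. With $z$ denoting the delay, the steady-state predictor is encoded by

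$$M(\theta)=[I,0]-\sum_{k\ge1}CF^{k-1}[K,B]\,z^k,$$

the filter that maps $(y,u)$ to the innovations. The infinite-memory quadratic PEM depends on $\theta$ only through $M(\theta)$.

For a Laurent series $X=\sum_kX_kz^k$, write $\|X\|_r=\sum_k\|X_k\|r^k$. This norm is submultiplicative, and $\|\cdot\|_1$ dominates the $H_\infty$ norm. The symbol $O(z^j)$ denotes a series containing only powers $\ge j$. Constants $c$ may depend on $m$, the model set, $\theta^\star$, the law of $\xi^{(i)}$, and the bound $\rho_0$ introduced below. They do not depend on $N$, on $\theta$, or on an arrival cost.

## III. Structure of the Moving Horizon Predictor

### A. The Tuning Problem

Given an arrival cost $\eta=(\bar s,\Sigma)$, the MHE minimizes

$$\|x_0-\bar s\|^2_{\Sigma^{-1}}+\sum_{k=1}^{m-1}\|y_k-Cx_k\|^2_{R^{-1}}+\sum_{k=1}^{m}\|x_k-Ax_{k-1}-Bu_{k-1}\|^2_{Q^{-1}}$$

and predicts $\hat y=C\hat x_m$. The method of [1] minimizes

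$$V_N(\theta,\eta)=\frac1N\sum_{i=1}^N\|y_m^{(i)}-\hat y^{(i)}(\theta,\eta)\|^2\qquad\text{over }\theta\in\mathcal P,\ \bar s\in\mathbb R^n,\ \Sigma\succeq0.$$

The prediction equals that of the time-varying Kalman filter, which also defines it for singular $\Sigma$. Starting from $\hat x_1=A\bar s+Bu_0$ and $P_1=A\Sigma A^\top+Q$, this filter is

$$\begin{gathered}S_k=CP_kC^\top+R,\qquad K_k=AP_kC^\top S_k^{-1},\qquad F_k=A-K_kC,\\ \hat x_{k+1}=F_k\hat x_k+Bu_k+K_ky_k,\qquad P_{k+1}=\mathcal R(P_k).\end{gathered}\tag{3}$$

It gives the best affine prediction, with error covariance $S_m$, whenever $x_0$ has mean $\bar s$ and covariance $\Sigma$ and the initial state, inputs and noise are uncorrelated.

With $\Lambda_0=C$ and $\Lambda_k=CF_{m-1}\cdots F_{m-k}$, we have

$$\hat y=\Lambda_{m-1}A\bar s+\sum_{k=1}^{m-1}H_ky_{m-k}+\sum_{k=1}^mG_ku_{m-k},\tag{4}$$

where $H_k=\Lambda_{k-1}K_{m-k}$ and $G_k=\Lambda_{k-1}B$. Let $\Phi(\theta,\Sigma)$ be the matrix collecting all $H_k$ and $G_k$. Iterating $\Lambda_k=\Lambda_{k-1}A-H_kC$ gives

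$$T_k=G_k+\sum_{j=1}^{k-1}H_jT_{k-j},\qquad1\le k\le m.\tag{5}$$

### B. Effect of the Arrival Cost

**Lemma 1.** Let $(A,C)$ be detectable. Define $Z=\Lambda_{m-1}(P_1-P)$ and

$$\psi=\sum_{k\le m-1}Z(F^\top)^{m-1-k}C^\top S^{-1}z^k,\qquad U=S_m\big[I+(K_m-K)^\top(zI-F^\top)^{-1}C^\top\big]S^{-1}.$$

Then, as Laurent series on $\rho(F)<|z|\le1$,

$$(U-\psi)M=[I,0]-\sum_{k=1}^{m-1}[H_k,G_k]z^k+O(z^m).\tag{6}$$

*Proof.* The differences $D_k=P_k-P$ satisfy

$$K_k-K=F_kD_kC^\top S^{-1}=FD_kC^\top S_k^{-1},\qquad D_{k+1}=F_kD_kF^\top.\tag{7}$$

The first two equalities follow from $S_k-S=CD_kC^\top$. The last follows from $P_{k+1}=F_kP_kA^\top+Q$, $F_kP_kC^\top=K_kR$, and their steady-state versions.

Run the steady-state filter $\check x_k$ from $\check x_1=\hat x_1$, and let $e_k=y_k-C\check x_k$. Then

$$\hat x_{k+1}-\check x_{k+1}=F_k(\hat x_k-\check x_k)+(K_k-K)e_k.$$

By (7), $CF_{m-1}\cdots F_{j+1}(K_j-K)=Z(F^\top)^{j-1}C^\top S^{-1}=\psi_{m-j}$. Hence

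$$y_m-\hat y=e_m-\sum_{k=1}^{m-1}\psi_ke_{m-k}.$$

The coefficient of $(y_j,u_j)$ in $e_k$ is $M_{k-j}$ for $1\le j\le k$. This proves (6) with $I-\sum_{k=1}^{m-1}\psi_kz^k$ in place of $U-\psi$. The two expressions agree: (7) gives $Z(F^\top)^{m-1}=CD_m$, and therefore

$$I+\sum_{k\le0}\psi_kz^k=\big[S_m+CD_mF^\top(zI-F^\top)^{-1}C^\top\big]S^{-1}=U.\qquad\blacksquare$$

### C. Stability of the Last Filter Matrix

The matrix inversion lemma gives

$$U^{-1}=S\big[I-(K_m-K)^\top(zI-F_m^\top)^{-1}C^\top\big]S_m^{-1}.\tag{8}$$

We therefore need to control $F_m=F_m(\theta,\Sigma)$.

**Lemma 2.** Fix a model and $m\ge n+1$.

(a) The matrices $S_m$ and $H_k$ are bounded uniformly in $\Sigma$. If $(A,C)$ is observable, so are $P_m$, $K_m$ and $F_m$.

(b) If $(A,C)$ is observable, there are $\kappa>0$ and $\rho_0<1$ such that $A\Sigma A^\top+Q\preceq(1+\kappa)\Sigma$ implies $\rho(F_m)\le\rho_0$.

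(c) If $(A,C)$ is observable, there are $m_0$ and $\rho_0<1$, depending only on the model, such that $\rho(F_m)\le\rho_0$ for all $m\ge m_0$ and all $\Sigma$.

*Proof.* (a) By Cayley–Hamilton, $y_m$ is a fixed linear function of the preceding $n$ outputs, the inputs and the noise. Optimality of the Kalman predictor thus bounds $S_m$. The measurement noise contributes $\sum_kH_kRH_k^\top\preceq S_m$ to the error covariance, which bounds the $H_k$. Under observability the first argument applies to $x_m$ and gives $P_m\preceq\bar P$ for some $\bar P$ independent of $\Sigma$.

(b) The hypothesis gives $P_2\preceq AP_1A^\top+Q\preceq(1+\kappa)P_1$. By (2), $\mathcal R$ is monotone and $\mathcal R(tX)\preceq t\mathcal R(X)$ for $t\ge1$. Hence $P_{m+1}\preceq(1+\kappa)P_m$. Choose $\kappa>0$ with $2\kappa\bar P\preceq Q$. Then

$$F_mP_mF_m^\top\preceq P_{m+1}-Q\preceq(1-\kappa)P_m.$$

Since $P_m\succ0$, we get $\rho(F_m)^2\le1-\kappa$.

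(c) With $\bar P$ the bound for $m=n+1$, we have $\mathcal R^k(0)\preceq P_{n+1+k}\preceq\mathcal R^k(\bar P)$. Thus $F_m\to F$ uniformly in $\Sigma$. ∎

## IV. Uniqueness and Consistency

**Assumption 3.** The set $\mathcal P$ is compact, the parametrization is continuous, and $(A^\star,C^\star)$ is observable. For every $\theta\in\mathcal P$, the pair $(A,C)$ is detectable and $(A,B)$ has no uncontrollable eigenvalue of modulus greater than one.

Without inputs, the last requirement means $\rho(A)\le1$. By the *scalar case* we mean $p=1$, $q=0$ and $\rho(A^\star)<1$. In that case $\Pi^\star$ denotes the stationary state covariance.

**Theorem 1.** Let Assumption 1 hold. Let $\eta_N^\star=(\bar s_N,\Sigma_N)$ be the mean and covariance of the initial state of a window drawn uniformly at random. Then $(\theta^\star,\eta_N^\star)$ minimizes $\mathbb EV_N$, and every minimizer $(\theta,\eta)$ has the following properties.

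(a) If $m\ge2n$, then $T(\theta)=T(\theta^\star)$.

(b) Under Assumption 3, if $m\ge4n+1$ and $\rho(F_m(\theta^\star,\Sigma_N))<1$, then $M(\theta)=M(\theta^\star)$.

(c) Under Assumption 3, in the scalar case with $\Sigma_N=\Pi^\star$, if $m\ge3n+1$, then $M(\theta)=M(\theta^\star)$.

By Lemma 2, the condition on $F_m$ holds for a stationary trajectory with i.i.d. inputs. It also holds for arbitrary initial states once $m\ge m_0(\theta^\star)$.

Now let $\eta_N^e=(\bar s_N^e,\Sigma_N^e)$ be the sample mean and sample covariance of $s^{(1)},\dots,s^{(N)}$, both normalized by $N$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and suppose that $V_N(\hat\theta_N,\hat\eta_N)\le\inf V_N+\tau_N^2$ with $0\le\tau_N\to0$. There are random variables $\epsilon_N\to0$ almost surely, with

$$\epsilon_N=O_{\mathbb P}\Big(\sqrt{\log(\nu_N)/N}\Big)\quad\text{if }\xi^{(i)}\text{ is sub-Gaussian},$$

such that the following bounds hold almost surely for all large $N$.

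(a) If $m\ge2n$, then $\|T(\hat\theta_N)-T(\theta^\star)\|\le c(\epsilon_N+\tau_N)$.

(b) Under Assumption 3, if $m\ge4n+1$, then $\|M(\hat\theta_N)-M(\theta^\star)\|_1\le c(\epsilon_N+\tau_N)$ in each of these situations:

- (i) the windows start at times $1,\dots,N$ of one trajectory, and $\rho(A^\star)\le1$;
- (ii) $\Sigma_N^e$ converges almost surely to a matrix $\Sigma_\infty$ with $\rho(F_m(\theta^\star,\Sigma_\infty))<1$;
- (iii) $m\ge m_0(\theta^\star)$.

(c) Under Assumption 3, in the scalar case with $\Sigma_N^e\to\Pi^\star$ almost surely, if $m\ge3n+1$, then

$$\|M(\hat\theta_N)-M(\theta^\star)\|_1\le c\big(\epsilon_N+\tau_N+\|\Sigma_N^e-\Pi^\star\|\big).$$

**Remark 1.** Suppose that $\theta^\star$ is the only parameter with predictor $M(\theta^\star)$, which is the identifiability condition of the infinite-memory PEM [2]. By compactness, (b) and (c) then give $\hat\theta_N\to\theta^\star$ almost surely. If $\theta\mapsto(M_1,\dots,M_{2n})$ also has an injective derivative at $\theta^\star$, the same bounds hold for $\|\hat\theta_N-\theta^\star\|$. The arrival cost need not be identifiable.

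**Remark 2.** In the sub-Gaussian case, $\epsilon_N=O_{\mathbb P}(N^{-1/2})$ for i.i.d. windows or a stable trajectory. For a marginally stable trajectory, $\epsilon_N=O_{\mathbb P}(\sqrt{\log N/N})$.

Both theorems rest on the following deterministic bounds.

**Proposition 1.** For $\theta\in\mathcal P$ and $\Sigma,\Sigma^\star\succeq0$, let $\Delta=\|\Phi(\theta,\Sigma)-\Phi(\theta^\star,\Sigma^\star)\|$.

(a) If $m\ge2n$ and $\Delta\le1$, then $\|T-T^\star\|\le c\Delta$.

(b) Under Assumption 3, if $m\ge4n+1$ and $\rho(F_m(\theta^\star,\Sigma^\star))\le\rho_0<1$, then $\|M-M^\star\|_1\le c\Delta$.

(c) Under Assumption 3, in the scalar case with $\Sigma^\star=\Pi^\star$, if $m\ge3n+1$, then $\|M-M^\star\|_1\le c\Delta$.

### A. Proof of Proposition 1

*1) Markov parameters.* Subtracting two copies of (5) gives

$$T_k-T_k^\star=G_k-G_k^\star+\sum_{j<k}(H_j-H_j^\star)T^\star_{k-j}+\sum_{j<k}H_j(T_{k-j}-T^\star_{k-j}).$$

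Lemma 2(a) and $\Delta\le1$ bound the $H_j$. Induction on $k$ proves (a).

*2) Separating the two ends of the window.* For (b), fix $\rho_1<\rho_2<r<1$ with $\rho_1\ge\rho_0$ and $\rho_1\ge\max_{\mathcal P}\rho(F)$. We will use that $\|X^k\|\le c\varrho^k$ uniformly on any compact set of matrices with $\rho(X)<\varrho$, by Cauchy's integral formula. Put

$$E=UM-U^\star M^\star,\qquad E^-=\psi M-\psi^\star M^\star.$$

By (6), $E_k=E_k^-$ for $k\le0$, and $\|E_k-E_k^-\|\le\Delta$ for $1\le k\le4n$. Multiplying out the series gives

$$\begin{aligned}(UM)_k&=-\Big(\sum_{i\ge0}U_{-i}CF^i\Big)F^{k-1}[K,B]&&(k\ge1),\\(\psi M)_k&=Z(F^\top)^{m-1-k}\sum_{i\ge0}(F^\top)^iC^\top S^{-1}M_i&&(k\le m-1).\end{aligned}$$

Let $\chi(x)=\sum_{j=0}^{2n}\chi_jx^j$ be the product of the characteristic polynomials of $F$ and $F^\star$. By Cayley–Hamilton,

$$\sum_j\chi_jE_{k+j}=0\quad(k\ge1),\qquad\sum_j\chi_jE^-_{k-j}=0\quad(k\le4n).\tag{9}$$

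Entry by entry, these recurrences define a linear map on $\mathbb R^{4n}$:

$$(E_1,\dots,E_{2n},E^-_{2n+1},\dots,E^-_{4n})\mapsto(E_k-E_k^-)_{k=1}^{4n}.$$

This map is invertible. Indeed, suppose that $E_k=E_k^-$ for $1\le k\le4n$, and let $\chi^\#(x)=x^{2n}\chi(1/x)$. By (9), the linear functional $x^{k-1}\mapsto E_k$ annihilates $x^i\chi$ and $x^i\chi^\#$ for $0\le i<2n$. The roots of $\chi$ lie inside the unit circle and those of $\chi^\#$ outside, so the two are coprime. As $\deg\chi=2n$, these $4n$ polynomials form a basis of the polynomials of degree less than $4n$. Hence the functional is zero.

The monic polynomials of degree $2n$ with roots in $|x|\le\rho_1$ form a compact set, so the inverse map is uniformly bounded. Propagating (9) forward and backward gives $\|E_k\|\le c\Delta\rho_2^{|k|}$ for all $k\in\mathbb Z$. Thus

$$\|E\|_r\le c\Delta.\tag{10}$$

*3) A causal right inverse.* By Assumption 3, each $\theta$ admits a gain $L$ with $\rho(A+BL)\le1$. The same gain gives $\rho(A+BL)<1/r$ on a compact neighborhood of $\theta$, and finitely many such neighborhoods cover $\mathcal P$. Define

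$$X=z\big(I-z(A+BL)\big)^{-1}K,\qquad Y=\begin{bmatrix}I+CX\\LX\end{bmatrix}.$$

Then $Y$ has no negative powers and $\|Y\|_r\le c$. Since $z[K,B]Y=(I-zF)X$, we have $MY=I+CX-CX=I$.

*4) Removing the arrival cost.* By (8) and Lemma 2(a), $(U^\star)^{-1}$ has no positive powers and $\|(U^\star)^{-1}\|_r\le c$. Hence $J=(U^\star)^{-1}U$ has no positive powers, and (10) gives

$$\|JM-M^\star\|_r\le c\Delta.$$

Multiplying by $Y$ gives $\|J-M^\star Y\|_r\le c\Delta$. Since $M^\star Y$ has no negative powers, it follows that $\|J-J_0\|_r\le c\Delta$. Therefore $\|J_0M-M^\star\|_r\le c\Delta$. The constant coefficient of this last series is $[J_0-I,0]$, so $\|J_0-I\|\le c\Delta$ and $\|M-M^\star\|_r\le c\Delta$.

Finally, the coefficients of $M-M^\star$ obey the first recurrence in (9). The bound on the first $2n$ of them thus gives $\|M-M^\star\|_1\le c\Delta$. This proves (b).

*5) Polynomial form for one output.* For (c), Lemma 2(b) shows that $F_m^\star$ is stable. Steps 3 and 4 used the length $4n+1$ only through (10), so it suffices to prove (10) again.

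Write $\tilde g(z)=g(1/z)$, and let $\mathcal L$ be the space of real Laurent polynomials with powers in $[-n,n]$. For a model with $p=1$ and $q=0$, set

$$a=\det(I-zA),\quad f=\det(I-zF),\quad b=\frac{S_m}{S}\det(I-zF_m),\quad\gamma=f\tilde f,\quad h=1-\sum_{k=1}^{m-1}H_kz^k.$$

The determinant lemma gives $M=a/f$ and $U=\tilde b/\tilde f$. The adjugate formula gives $\tilde f\psi=O(z^{m-n})$. Multiplying (6) by $\gamma$ therefore yields

$$\gamma h=\ell+z^mg,\qquad\ell=a\tilde b,\qquad\ell,g\in\mathcal L.\tag{11}$$

For the rest of this proof, unprimed letters refer to $(\theta^\star,\Pi^\star)$ and primed letters to $(\theta,\Sigma)$. The true output is stationary with spectral density $S\gamma/(a\tilde a)$. Its prediction error is uncorrelated with the preceding $m-1$ outputs. Hence, on the unit circle,

$$\frac{\gamma h}{a\tilde a}=X_-+z^mX_+,$$

where $X_-$ has no positive powers and $X_+$ has no negative powers. Multiply by $a\tilde a$ and compare the powers above $n$ with (11). This gives $g=\tilde ad$ with $d=aX_+$. The series $d$ has no negative powers, and $d=g/\tilde a$ has none above $n$. Thus $d$ is a polynomial of degree at most $n$, and

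$$\gamma h=a\tilde b+z^m\tilde ad.\tag{12}$$

*6) Using time reversal.* We claim that for arbitrary $\gamma',\ell',g'\in\mathcal L$ with $\gamma'=\tilde\gamma'$,

$$\gamma'h=\ell'+z^mg'\quad\Longrightarrow\quad\gamma'a\tilde b=\gamma\ell'.\tag{13}$$

Let $h^\#=z^m\tilde h$. Reflecting the hypothesis gives $\gamma'h^\#=\tilde g'+z^m\tilde\ell'$. Eliminating $\gamma'$ gives the first relation below. The same calculation for (12), followed by division by $a$, gives the second:

$$h^\#\ell'-h\tilde g'=O(z^{m-n}),\qquad h^\#\tilde b-h\tilde d=O(z^{m-n}).$$

Eliminating $h^\#$ and using $h(0)=1$, we obtain $\ell'\tilde d-\tilde g'\tilde b=O(z^{m-2n})$. The left side has no power above $n$, and $m-2n>n$. So it vanishes.

Put $W_1=\gamma'a\tilde b-\gamma\ell'$ and $W_2=\gamma'\tilde ad-\gamma g'$. We now have $W_1=-z^mW_2$ and $\tilde dW_1=\tilde b\tilde W_2$. If $W_1\ne0$, it follows that $|b|=|d|$ on the unit circle. Then (12) gives $|\gamma h-a\tilde b|^2=|ab|^2$, or

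$$\gamma|h|^2/|a|^2=2\operatorname{Re}(hb/a).$$

The left side has mean $S_m/S$ over the circle, because $S_m$ is the prediction error variance. The right side has mean $2b(0)=2S_m/S$. This contradiction proves (13).

For the fixed true model, (13) is an inclusion between the kernels of two linear maps on a finite-dimensional space. Consequently

$$\|\gamma'a\tilde b-\gamma\ell'\|_r\le c\,\|\gamma'h-\ell'-z^mg'\|_r.$$

Apply this to the triple that (11) assigns to $(\theta,\Sigma)$. The right side becomes $c\|\gamma'(h-h')\|_r\le c\Delta$. Since $E=(\gamma\ell'-\gamma'a\tilde b)/(\gamma\gamma')$ and $\|1/(\gamma\gamma')\|_r\le c$, we obtain (10). This proves (c). ∎

### B. Proof of Theorem 1

The quantity $\mathbb EV_N$ is the mean squared error for a window drawn uniformly at random. Because the inputs have a common mean, the initial state, inputs and noise of this window are uncorrelated. Hence $(\theta^\star,\eta_N^\star)$ gives the best affine predictor, and

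$$\mathbb EV_N(\theta,\eta)-\mathbb EV_N(\theta^\star,\eta_N^\star)=\mathbb E\|\hat y(\theta,\eta)-\hat y(\theta^\star,\eta_N^\star)\|^2.$$

The data of this window have a positive definite covariance, by Assumption 1 and $R^\star\succ0$. Every minimizer therefore satisfies $\Phi(\theta,\Sigma)=\Phi(\theta^\star,\Sigma_N)$. Apply Proposition 1 with $\Delta=0$. ∎

### C. Proof of Theorem 2

*1) Two inner products.* Normalize $\xi^{(i)}$ to have covariance $I$. To a triple $\pi=(\pi_0,\pi_1,\pi_2)$ associate the vectors

$$\pi^{(i)}=\pi_0+\pi_1(s^{(i)}-\bar s_N^e)+\pi_2\xi^{(i)}.$$

Define

$$\langle\pi,\pi'\rangle_e=\frac1N\sum_i\pi^{(i)\top}\pi'^{(i)},\qquad\langle\pi,\pi'\rangle=\pi_0^\top\pi_0'+\operatorname{tr}(\pi_1\Sigma_N^e\pi_1'^\top)+\operatorname{tr}(\pi_2\pi_2'^\top).$$

The second form is the $L^2$ inner product for a fictitious window whose initial state has moments $\eta_N^e$ and is independent of $\xi$. Write $\|\pi\|^2=\langle\pi,\pi\rangle$ and $\|\pi\|_+^2=\|\pi\|^2+\|\pi_1\|_F^2$. Let $\epsilon_N$ be the smallest number such that, for all $\pi,\pi'$,

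$$|\langle\pi,\pi'\rangle_e-\langle\pi,\pi'\rangle|\le\epsilon_N\|\pi\|_+\|\pi'\|_+.\tag{14}$$

*2) Size of $\epsilon_N$.* Let $\sigma_i=(1,s^{(i)})$, $X=\frac1N\sum_i\sigma_i\sigma_i^\top$ and $\beta=3\nu_N/\delta$, where $\delta\in(0,1)$. By Markov's inequality, $\operatorname{tr}X\le\beta$ with probability at least $1-\delta/3$.

On this event $1+\|\bar s_N^e\|^2\le\beta$. The coefficient $\alpha=[\pi_0-\pi_1\bar s_N^e,\ \pi_1]$ of $\sigma_i$ in $\pi^{(i)}$ then satisfies $\|\alpha\|_F^2\le2\beta\|\pi\|_+^2$. Thus $\|\alpha(X+I/\beta)^{1/2}\|_F^2\le3\|\pi\|_+^2$. Expanding the left side of (14) gives

$$\epsilon_N\le2\sqrt3\,\Big\|(X+I/\beta)^{-1/2}\frac1N\sum_i\sigma_i\xi^{(i)\top}\Big\|+\Big\|\frac1N\sum_i\xi^{(i)}\xi^{(i)\top}-I\Big\|.\tag{15}$$

We use the following result [14, Theorem 1]. Let $\sigma_i$ be predictable, and let $e_i$ be adapted, conditionally centered and conditionally sub-Gaussian with variance proxy $\varsigma^2$. For deterministic $W_0\succ0$ and $W=W_0+\sum_i\sigma_i\sigma_i^\top$, with probability at least $1-\delta$,

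$$\Big\|W^{-1/2}\sum_i\sigma_ie_i\Big\|^2\le\varsigma^2\log\frac{\det W}{\delta^2\det W_0}.$$

Suppose first that $\xi^{(i)}$ is sub-Gaussian. By Assumption 2, this result applies to each coordinate of $\xi^{(i)}$ along each residue class of $i$ modulo $m$. Take $W_0=(N/\beta)I$. Then $W\preceq N(X+I/\beta)$, and $\det W/\det W_0\le(1+\beta^2)^{n+1}$ on the event above. Within each class the $\xi^{(i)}$ are i.i.d., so Bernstein's inequality controls the second term of (15). A union bound gives, with probability at least $1-\delta$,

$$\epsilon_N\le c\left(\sqrt{\frac{\log(\nu_N/\delta)}N}+\frac{\log(\nu_N/\delta)}N\right).$$

With second moments only, take $\delta=N^{-2}$ and split $\xi^{(i)}$ into its centered truncation and a remainder $\xi_{\rm rem}^{(i)}$. By the preceding argument and Borel–Cantelli, (15) holds eventually and the truncated part contributes $o(1)$ to its first term, almost surely. Since $X\preceq X+I/\beta$, the remainder contributes at most

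$$2\sqrt3\,\Big(\frac1N\sum_i\|\xi_{\rm rem}^{(i)}\|^2\Big)^{1/2}.$$

By the strong law in each class, the limit of this expression is arbitrarily small for a high truncation level. The second term of (15) tends to zero by the same law. Hence $\epsilon_N\to0$ almost surely.

*3) Convergence of the predictor.* Up to an additive constant, the data vector $(u^{(i)},y^{(i)})$ equals $\mathcal Os^{(i)}+\mathcal T\xi^{(i)}$ for fixed matrices $\mathcal O$ and $\mathcal T$. The matrix $\mathcal T$ has full row rank, by input excitation and $R^\star\succ0$. An affine function of the data with linear part $\Psi$ corresponds to a triple with $\pi_1=\Psi\mathcal O$ and $\pi_2=\Psi\mathcal T$. For such triples,

$$\|\Psi\|\le c\|\pi\|,\qquad\|\pi\|_+\le c\|\pi\|.$$

Let $\pi^\star$ and $\pi^\star+\pi$ represent the prediction errors of $(\theta^\star,\eta_N^e)$ and $(\hat\theta_N,\hat\eta_N)$. Optimality of the Kalman predictor in the fictitious window gives $\langle\pi^\star,\pi\rangle=0$. For $m\ge n+1$, Lemma 2(a) gives $\|\pi^\star\|^2=\operatorname{tr}S_m\le c$.

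Since $(\theta^\star,\eta_N^e)$ is feasible, we have $\langle\pi,\pi\rangle_e\le-2\langle\pi^\star,\pi\rangle_e+\tau_N^2$. By (14),

$$(1-c\epsilon_N)\|\pi\|^2\le c\epsilon_N\|\pi\|+\tau_N^2.$$

Writing $\hat\Sigma_N$ for the covariance in $\hat\eta_N$, we conclude that almost surely, for all large $N$,

$$\|\Phi(\hat\theta_N,\hat\Sigma_N)-\Phi(\theta^\star,\Sigma_N^e)\|\le c(\epsilon_N+\tau_N).\tag{16}$$

Proposition 1 now gives (a). It gives (b)(ii) by continuity and (b)(iii) by Lemma 2(c). It gives (c) because $\Phi(\theta^\star,\cdot)$ is locally Lipschitz.

*4) A single trajectory.* For (b)(i), it remains to check that $\Sigma_N^e$ eventually satisfies the hypothesis of Lemma 2(b). We omit the stars. For $\zeta\in\mathbb R^n$, let $\varphi_t=\zeta^\top(x_t-\bar s_N^e)$. Then $\varphi_{i+1}=\pi^{(i)}$ for a triple with $\pi_1=\zeta^\top A$ and $\|\pi_2\|^2\ge\zeta^\top Q\zeta$. By (14), for large $N$,

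$$(1-c\epsilon_N)\,\zeta^\top(A\Sigma_N^eA^\top+Q)\zeta\le\frac1N\sum_{t=2}^{N+1}\varphi_t^2\le\zeta^\top\Sigma_N^e\zeta+\frac{\varphi_{N+1}^2}N.\tag{17}$$

The polynomial $g(z)=(1-z)\det(I-zA)$ has no zero in the open unit disc. On the unit circle, $g(z)/g(tz)$ is bounded by $2^{n+1}$ for $0<t<1$ and tends to $1$ almost everywhere as $t\uparrow1$. It therefore tends to $1$ in $L^2$. Truncating the Taylor series of $1/g(tz)$ gives a polynomial multiple $1-\sum_{j=1}^l\omega_jz^j$ of $g$ with $\sum_j\omega_j^2\le\kappa/4$, where $\kappa$ is the constant of Lemma 2(b).

Apply this filter to $\varphi$. It removes constants and, by Cayley–Hamilton, the free response of the system. What remains is $\zeta^\top$ times a fixed linear combination of recent $\xi^{(i)}$. Thus, for $N\ge l$,

$$\frac{\varphi_{N+1}^2}N\le\frac\kappa2\,\zeta^\top\Sigma_N^e\zeta+\frac{c\|\zeta\|^2}N\max_{i\le N}\|\xi^{(i)}\|^2.$$

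The maximum is $o(N)$ almost surely, since the $\xi^{(i)}$ are identically distributed with finite variance. Inserting this in (17) and using $Q\succ0$ gives $A\Sigma_N^eA^\top+Q\preceq(1+\kappa)\Sigma_N^e$ for all large $N$. Lemma 2(b), Proposition 1(b) and (16) complete the proof. ∎

**Remark 3.** A particular model set may need a shorter window. The first experiment of [1] has $A=\theta$, $C=Q=R=1$ and $m=3$. There (3) gives $H_1=\theta P_2/(1+P_2)$ and $H_2=(P_2-1)/(1+P_2)\ge0$, so $\theta=2H_1/(1+H_2)$. Hence (16) and Lemma 2(a) prove the consistency observed in that experiment, with $\mathcal P=\mathbb R$.

## V. Counter-Examples

In this section $p=1$, $R=1$, $A$ is invertible, $(A,C)$ is observable, and $Q,\Sigma\succ0$. There is no input unless stated otherwise. Call two pairs $(\theta^\star,\Sigma^\star)$ and $(\theta',\Sigma')$ of order $n$ *twins* if they have the same $\Phi$. With $\bar s=0$, twins make identical predictions on every data set.

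**Theorem 3.** Twins exist with each of the following properties.

(a) For any $n\ge2$ and $m\le4n$: the matrices $A^\star,A',F_m^\star,F_m'$ are stable and $M'\ne M^\star$.

(b) For any $n\ge2$ and $m\le2n-1$: there is one input and $T'\ne T^\star$.

(c) For any $n\ge1$ and $m\le3n$: the matrices $A^\star,A'$ are stable, $\Sigma^\star=\Pi^\star$ and $M'\ne M^\star$.

(d) For any $m$, with $n=1$: $A^\star$ and $F_m^\star$ are stable, $A'>1$ and $M'\ne M^\star$.

(e) For any $m$, with $n=2$: the matrices $A^\star,A'$ are stable and $M'\ne M^\star$.

In each case, let $\mathcal P=\{\theta^\star,\theta'\}$ and take i.i.d. Gaussian windows satisfying Assumption 1, with $s^{(i)}\sim\mathcal N(0,\Sigma^\star)$. Then the wrong parameter $\theta'$ attains the minimum of $\mathbb EV_N$. It also attains the global minimum of $V_N$ with probability at least $1/2-o(1)$.

**Remark 4.** Parts (a)–(c) show that the window lengths in Theorems 1 and 2 are optimal. Part (d) shows that the reachability requirement in Assumption 3 cannot be dropped. Part (e) shows the same for the condition on $F_m$.

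### A. Windows That Are Too Short

*1) Weak signals.* Take $C=\mathbf1^\top$ and $A=\operatorname{diag}(\lambda_j)$, with distinct $\lambda_j\in(0,1)$. Write $Q=\Pi-A\Pi A$, and use the covariances $\varepsilon Q$ and $\varepsilon\Sigma$. The normal equations for $H=(H_1,\dots,H_{m-1})$ read

$$H/\varepsilon=g(I+\varepsilon\Gamma)^{-1}.$$

Here $\Gamma$ is the covariance of $(Cx_{m-k})_{k=1}^{m-1}$ and $g_k=\operatorname{Cov}(Cx_m,Cx_{m-k})$, both at $\varepsilon=1$. Explicitly,

$$g_k=\sum_j\big(\alpha_j\lambda_j^k+\beta_j\lambda_j^{m-k}\big),\qquad\alpha=\Pi\mathbf1,\quad\beta=(\Sigma-\Pi)A^m\mathbf1.\tag{18}$$

So $H/\varepsilon$ extends smoothly to $\varepsilon=0$, where it equals $g$.

*2) Matching the limits for $m=4n$.* For small $t>0$ and $1\le j\le2n$, set

$$\lambda_j=t^j,\qquad\mu_j=\lambda_j+\lambda_j^{-1},\qquad d_j=\frac{\lambda_j^{-2n}}{(\lambda_j^{-1}-\lambda_j)\prod_{l\ne j}(\mu_j-\mu_l)}.$$

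For $|i|\le2n-1$, the ratio $(\lambda^i-\lambda^{-i})/(\lambda^{-1}-\lambda)$ is a polynomial of degree at most $2n-2$ in $\lambda+\lambda^{-1}$. Its divided difference at the $2n$ nodes $\mu_j$ vanishes. With $i=k-2n$, this says

$$\sum_{j=1}^{2n}d_j(\lambda_j^k-\lambda_j^{m-k})=0,\qquad1\le k\le m-1.\tag{19}$$

Give $A^\star$ the eigenvalues indexed by $\mathcal J=\{1,3,\dots,2n-3\}\cup\{2n\}$, and give $A'$ the others. By (18) and (19), we have $g^\star=g'$ if

$$\alpha^\star=-\beta^\star=(d_j)_{j\in\mathcal J},\qquad\alpha'=-\beta'=(-d_j)_{j\notin\mathcal J}.$$

We must realize these vectors with positive definite covariances. As $t\to0$,

$$d_j\sim(-1)^jt^{(2n-j)(2n-j+1)/2}.$$

Within each model, the largest index therefore dominates among the $\alpha_j$. This index is $2n$ or $2n-1$, and the corresponding $\alpha_j$ is positive. The smallest index dominates among the $\beta_j\lambda_j^m$. This index is $1$ or $2$, and the corresponding $\beta_j$ is positive. Hence, for both models and small $t$, we have $\mathbf1^\top\alpha>0$ and $(A^m\mathbf1)^\top\beta>0$, and $\alpha/\|\alpha\|$ tends to a coordinate vector.

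For $x^\top y>0$, the matrix

$$X(x,y)=\frac{yy^\top}{x^\top y}+I-\frac{xx^\top}{x^\top x}$$

is positive definite and maps $x$ to $y$. Take $\Pi=\|\alpha\|X(\mathbf1,\alpha/\|\alpha\|)$ and $\Sigma=\Pi+X(A^m\mathbf1,\beta)$. As $t\to0$, we have $A\to0$ while $\Pi/\|\alpha\|$ has a positive definite limit. Thus $Q\succ0$ for small $t$. Fix such a $t$.

*3) Proof of (a).* For fixed $A$, the linear map $(Q,\Sigma)\mapsto(\alpha,\beta)$ on pairs of symmetric matrices is onto. The $4n$ sequences $(\lambda_j^{\pm k})_k$ span $\mathbb R^{4n-1}$, by the Vandermonde determinant. Hence $(H^\star-H')/\varepsilon$ vanishes at $\varepsilon=0$ and has a surjective derivative there with respect to the four covariances. The implicit function theorem gives exact twins for all small $\varepsilon>0$.

Both matrices $F_m$ are stable, since $F_m\to A$ as $\varepsilon\to0$. Because $K\ne0$, the function $1/M=1+zC(I-zA)^{-1}K$ has a pole at some $1/\lambda_j$ of its own model. The two spectra are disjoint, so $M'\ne M^\star$.

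For shorter windows, replace each $\Sigma$ by $P_1-P_1C^\top S_1^{-1}CP_1\succ0$ and $m$ by $m-1$. This shifts the sequence $P_k$ by one step. It preserves $H_1,\dots,H_{m-2}$ and the last filter matrix. Iterating proves (a).

*4) Proof of (b).* Take the twins from (a) with $m\le2n-1$. Solving a Vandermonde system gives $B^\star$ and $B'$ with $T_k^\star=T_k'$ for $k<2n$ and $T_{2n}^\star\ne T_{2n}'$. By (5), all the $G_k$ agree.

*5) Proof of (c).* Take any distinct $\lambda_1,\dots,\lambda_n\in(0,1)$ and $\Pi=\Sigma=I$ in step 1. By (18), the derivative of $g$ with respect to $(\lambda_2,\dots,\lambda_n,\Pi,\Sigma)$ has range spanned by the sequences

$$\lambda_j^k,\ \lambda_j^{-k}\quad(1\le j\le n),\qquad k\lambda_j^k\quad(2\le j\le n).$$

These $3n-1$ sequences span $\mathbb R^{m-1}$, by the confluent Vandermonde determinant. The derivative of $H$ is therefore also onto for a fixed small $\varepsilon>0$. By the implicit function theorem, we can move $\lambda_1$ slightly and adjust the other parameters so that $H$ is unchanged.

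The original model is stationary. Its gain $K=\varepsilon A\mathbf1+O(\varepsilon^2)$ has a nonzero first entry, so $1/M^\star$ has a pole at $1/\lambda_1$. The function $1/M'$ has no pole there.

### B. Failures for Every Window Length

Since $A$ is invertible, so are $F$ and all $F_k=A(I+P_kC^\top C)^{-1}$. The lowest power in $\gamma$ is then $-n$. Dividing (11) by $\gamma$, expanding at zero and using $h(0)=1$ gives

$$h(z)=\frac{\det(I-zA)\,\det(I-zF_m^{-1})}{\det(I-zF)\,\det(I-zF^{-1})}+O(z^m).\tag{20}$$

Exchanging an eigenvalue of $A$ with one of $F_m^{-1}$ thus leaves the predictor unchanged. We show that admissible models realize this exchange.

*1) Proof of (d).* Take $C=1$, $0<A<1$ and any $Q>0$. Then $0<F<A$, and (3) becomes

$$F_{k+1}=\frac1{\mu-F_k},\qquad\mu=\frac{1+Q+A^2}A=F+\frac1F.$$

This recursion is an increasing bijection of $(F,1/F)$. Run it backward from $F_m'=1/A$ to obtain $F_0'\in(F,1/F)$.

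Choose $\Sigma^\star>0$ so that $P_1$ is slightly below $P$, which is possible because $P>Q$. Then $F_m$ is slightly above $F$, so $A'=1/F_m$ satisfies $\max(1,F_0')<A'<1/F$. Set

$$Q'=A'\mu-1-A'^2>0,\qquad\Sigma'=1-F_0'/A'>0.$$

This model has the same $\mu$, hence the same $F$. Its first filter matrix is $1/(\mu-F_0')$, so its last is $1/A$. By (20), the two models are twins. Their filters $M=(1-Az)/(1-Fz)$ differ.

*2) Proof of (e).* Take $A=\operatorname{diag}(\lambda_1,\lambda_2)$ with distinct entries in $(0,1)$, and $C=[1,1]$. Map $(\lambda,Q,\Sigma)$ to the triple consisting of $\lambda$, the denominator of (20), and the characteristic polynomial of $F_m$. The derivative of this map is block triangular, and it is onto for the following two reasons.

- The denominator is the monic palindromic quartic proportional to $z^2S\gamma$. Spectral factorization gives $S\gamma=a\tilde a+\zeta Q\tilde\zeta^\top$ with $\zeta=[1-\lambda_2z,\ 1-\lambda_1z]$. The entries of $\zeta$ are a basis of the polynomials of degree at most one. Thus $Q$ moves both free coefficients of the quartic independently.
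- With $W=F_{m-1}\cdots F_1A$, we have $dK_m=F_mW\,d\Sigma\,W^\top C^\top/S_m$, which is onto. By observability, $K_m$ parametrizes the characteristic polynomial of $F_m$ affinely and bijectively.

The map is therefore open.

Next, $1/\lambda_1$ is an eigenvalue of $F_m$ exactly when

$$1+\frac{(K_m)_1}{1/\lambda_1-\lambda_1}+\frac{(K_m)_2}{1/\lambda_1-\lambda_2}=0.\tag{21}$$

At $\lambda=(1,1/2)$, choose $\Sigma_0\succ0$ such that the first entry of $A^m\Sigma_0A^m\mathbf1$ is negative. For $\Sigma=t\Sigma_0$ and $Q=t^2I$ we have $P_m=tA^m\Sigma_0A^m+O(t^2)$, so $(K_m)_1<0$ for a small fixed $t$. The left side of (21) then tends to $-\infty$ as $\lambda_1\uparrow1$. For fixed $\lambda_1<1$, it tends to $1$ when $(Q,\Sigma)$ is scaled to zero. Hence (21) holds for some stable model with $Q,\Sigma\succ0$.

Take $\lambda_1'\ne\lambda_1$ close to $\lambda_1$. By openness, there is a nearby model in which $A$ has the eigenvalue $\lambda_1$ and $F_m$ has the eigenvalue $1/\lambda_1'$. There is another in which these eigenvalues are $\lambda_1'$ and $1/\lambda_1$. In both, we keep the denominator and the remaining eigenvalues of $A$ and $F_m$ unchanged. By (20), these two models are twins. They have the same $f$ and different $a$, so $M'\ne M^\star$.

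### C. Selection of the Wrong Model

It remains to prove the last assertions of Theorem 3. The one about $\mathbb EV_N$ follows from Theorem 1.

Fix either model. With the input response removed, its output covariance has the form $\Gamma+\mathcal O\Sigma\mathcal O^\top$ with $\Gamma\succ0$. Use index $1$ for the past outputs and index $2$ for $y_m$. The normal equations and their differential are

$$H\Gamma_{11}-\Gamma_{21}=\omega\Sigma\mathcal O_1^\top,\qquad dH\,(\Gamma_{11}+\mathcal O_1\Sigma\mathcal O_1^\top)=\omega\,d\Sigma\,\mathcal O_1^\top,$$

where $\omega=\mathcal O_2-H\mathcal O_1=\Lambda_{m-1}A\ne0$. The matrix $\mathcal O_1$ has rank $\min(n,m-1)$. The offset $\omega\bar s$ in (4) is free, and $G$ is an affine function of $H$ by (5). So the predictors of each model lie in an affine space of dimension $1+\min(n,m-1)$, and they fill a neighborhood of the common predictor in that space.

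Least squares over the space of $\theta'$ converges to the common predictor. With probability tending to one, it is therefore attained by an admissible arrival cost.

Conditionally on all regressors, the errors of the common predictor are i.i.d. centered Gaussian variables. Least squares over either affine space reduces $NV_N$ by the squared norm of the projection of these errors onto a subspace of $\mathbb R^N$. For large $N$, the two subspaces almost surely have the same dimension. An orthogonal map exchanges them, as one sees by pairing their principal vectors. The reduction for $\theta'$ is thus at least that for $\theta^\star$ with probability at least $1/2$. This completes the proof of Theorem 3. ∎

## VI. Conclusion and Outlook

For linear systems, tuning a moving horizon estimator is strongly consistent with a window whose length is linear in the state dimension. The exact worst-case lengths for $n\ge2$ are $2n$ for the transfer function, $4n+1$ for the full predictor, and $3n+1$ for stationary scalar series. The spectral conditions exclude exchanges between the eigenvalues of $A$ and of $F_m^{-1}$. When there is no input, constraining $\rho(A)\le1$ therefore matters even if the true system is stable.

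Our results concern approximate global minimizers, and the constants are not explicit. We do not know whether $4n+1$ can be lowered for stationary data with several outputs. Feedback experiments and nonlinear dynamics are not covered.
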